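# The Statistical and Computational Price of Depth: Optimal Learning of Arbitrary Targets with Sublinearly Many Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the information-theoretic limits of learning a function of $m$ hidden directions of a Gaussian input in $\mathbb R^d$ from $n\asymp dm$ samples, for every $m=o(d)$. The link function is arbitrary, subject to a bound on its Fisher information. This bound holds for every bounded measurable link once inputs and labels carry a little noise. The answer is a replica-symmetric variational formula. For the deep Gaussian hierarchical targets of Dandi, Pesce, Zdeborová and Krzakala, we solve the variational problem by a recursion with one step per layer. This gives their exact Bayes-optimal learning curve at every depth. We then prove that depth opens a computational gap. With two or more polynomial layers that have no linear part, every gradient method whose width times number of steps is at most $d^{1-\Omega(1)}$ needs polynomially more samples than the Bayes estimator.

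&nbsp;

Dandi et al. (2025) proposed Gaussian hierarchical targets as a model of the functions that deep networks learn well. Such a target projects the input on $d^{\varepsilon_1}$ directions and compresses these further through a tree of non-linear features. For one level of non-linear features, they proved that layer-wise gradient descent succeeds. For deeper trees, they predicted a sequence of transitions by counting parameters, and compared it to renormalization.

To judge such guarantees one needs to know what is optimal. The exact theory of multi-index models assumes a fixed number of indices, whereas in a hierarchical target this number diverges. Our first question is therefore:

*What is the smallest achievable error for a target with a diverging number of indices, when there are as many samples as parameters?*

We answer it without assuming any architecture. For hierarchical targets the answer is explicit, which leads to a second question:

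*Do gradient methods still reach the optimal sample scale when the target is deep?*

For a large class of them, we prove that they do not.

## 1 Hierarchical Targets and Main Results

### 1.1 Targets with a Growing Number of Indices

Let $W\in\mathbb R^{m\times d}$ be uniformly distributed among matrices with orthonormal rows. Given $W$, the data $\mathcal D_n=(x_\mu,y_\mu)_{\mu\le n}$ are i.i.d., with
$$x\sim\mathcal N(0,I_d),\qquad z=Wx,\qquad y\sim p(y|z)\,\nu(dy).$$
Here $\nu$ is a probability measure on $\mathbb R$. The channel $p$ is known and may change arbitrarily with $d$. We write $f(z)=\mathbb E[y|z]$.

### 1.2 Deep Gaussian Hierarchical Targets

Fix $L\ge2$, $r\ge1$ and $1>\varepsilon_1>\dots>\varepsilon_{L-1}>0$. Consider a forest with $m_\ell\asymp d^{\varepsilon_\ell}$ nodes at level $\ell<L$ and $m_L=r$ roots. Each node of level $\ell+1$ has $b_\ell=m_\ell/m_{\ell+1}$ children. The $m=m_1$ leaves carry the features $h_i=z_i$. A node $v$ of level $\ell+1$ carries
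$$h_v=\sum_{u\text{ child of }v}\beta_uY_u,\qquad Y_u=P_\ell(h_u)-\mathbb EP_\ell(h_u).$$
The $\beta_u$ are the weights $a_u$, rescaled by a common positive factor so that $\operatorname{Var}h_v=1$. The $a_u$ are i.i.d. copies of a bounded variable $a$ with $\mathbb Ea^2=1$. Each $P_\ell=\sum_{k\ge1}c_{\ell k}\mathrm{He}_k$ is a fixed non-linear polynomial, written in the orthonormal Hermite basis, with $\sum_kc_{\ell k}^2=1$.

With $h\in\mathbb R^r$ the vector of root features, the label is
$$y=g(h)+\sqrt\Delta\,\xi,\qquad \xi\sim\mathcal N(0,1),\quad\Delta>0. \tag{1}$$
The link $g$ is smooth and bounded, with bounded derivatives. Both $W$ and $(a_u)$ are unknown.

These are the deep single-index ($r=1$, SIGHT) and multi-index (MIGHT) targets of Dandi et al. (2025), with label noise added and every feature standardized exactly.

### 1.3 Learning Models

The **Bayes error** is the smallest excess test error of any learner:
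$$\mathrm{err}_n=\mathbb E\big(f(Wx)-\mathbb E[f(Wx)\mid\mathcal D_n,x]\big)^2 .$$

Let $X\in\mathbb R^{n\times d}$ be the matrix of inputs. A **$k$-product algorithm** sees all the labels, but accesses $X$ only through $k$ adaptively chosen products $X\mathbf u$ or $X^\top\mathbf v$. Its other computations are unrestricted. It outputs a predictor that depends on $x$ through $\mathsf Px$, where $\mathsf P$ projects on the span of the queried vectors $\mathbf u$.

Training a network of first-layer width $p_1$ for $T$ gradient steps takes at most $p_1(2T+1)$ products. This holds for any depth, activation and loss, for joint or layer-wise training, and for fresh or reused batches.

### 1.4 Main Results in a Nutshell

- For every $m=o(d)$ and every channel of bounded Fisher information, the mutual information at $n\sim\alpha dm$ is the minimum of an explicit potential. Its near-minimizers bound the Bayes error on both sides (Theorem 1).
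- For deep SIGHT and MIGHT targets, the potential reduces to $r$ scalar variables, and the Bayes error has an explicit limit (Theorem 2). The whole learning curve lies on the scale $d^{1+\varepsilon_1}$, whatever the depth and the degrees.
- If $L\ge3$ and the $P_\ell$ have no linear part, algorithms using $d^{1-\Omega(1)}$ products learn nothing from $d^{1+\varepsilon_1+c}$ samples, for some $c>0$ (Theorem 3).

### 1.5 Related Works

**Multi-index models —** The replica formula was proved for $m=1$ by Barbier et al. (2019). Aubin et al. (2018) and Troiani et al. (2025) treat fixed $m$. Schwarze (1993), Pérez Ortiz et al. (2025) and Defilippis et al. (2026) study two-layer targets with $m\to\infty$ taken after $d\to\infty$.

**Growing width —** For $m\asymp d$, quadratic two-layer targets were solved by Maillard et al. (2024) and Xu et al. (2025). Barbier et al. (2025) give replica predictions for deep networks. Barbier, Ko and Rahman (2024) treat matrix factorization of slowly growing rank. We know of no earlier rigorous formula for a general link with diverging $m$.

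**Hierarchical data models —** Nichani et al. (2023), Wang et al. (2024), Tabanelli et al. (2026) and Ren et al. (2026) analyze particular algorithms on hierarchical tasks. Our results concern the best possible learner, and a lower bound for a whole class of algorithms.

**Techniques —** Adding one sample at a time is the cavity method (Aizenman et al., 2003). The Hamilton–Jacobi viewpoint and the use of contact points come from Mourrat (2019) and Chen et al. (2022). Barbier (2021) proved concentration of overlap matrices of fixed size. The new step here is to control an overlap of any size $o(d)$ with a single scalar perturbation, by exploiting monotonicity. Our lower bound follows the change-of-measure approach of Simchowitz et al. (2018). For bounds on first-order methods with a fixed number of indices and iterations, see Celentano et al. (2020).

## 2 Heuristic argument behind the formulas

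Suppose the learner's estimate $\hat W$ has overlap $Q=\hat W\hat W^\top$, which lies in $\mathcal Q=\{Q:0\preceq Q\preceq I\}$. On a new input, $z$ splits into a known and an unknown part:
$$z=\omega+\omega',\qquad\omega\sim\mathcal N(0,Q),\quad\omega'\sim\mathcal N(0,I-Q)\ \text{ independent}.$$
The information in a new label, and the prediction error, should then be
$$\mathcal I(Q)=I(z;y\mid\omega),\qquad\mathcal E(Q)=\mathbb E\operatorname{Var}(f(z)\mid\omega).$$

**a) The potential.** For one index, overlap $q$ has a cost per weight of
$$\rho(q)=-\tfrac12\big(q+\log(1-q)\big)=\sum_{k\ge2}\frac{q^k}{2k}.$$
With $n=\alpha dm$, one expects $Q$ to minimize
$$V(Q)=\tfrac1m\operatorname{Tr}\rho(Q)+\alpha\,\mathcal I(Q).$$

**b) Coarse-graining.** If a Gaussian feature $h_u$ is known with overlap $t$, then $P_\ell(h_u)$ is known with overlap $\sum_kc_{\ell k}^2t^k$. The linear part of the first layer involves only $m_2\ll m$ directions, so it is learned for free. We therefore set
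$$\kappa_1(t)=c_{11}^2+\sum_{k\ge2}c_{1k}^2t^k,\qquad\kappa_\ell(t)=\sum_{k\ge1}c_{\ell k}^2t^k\quad(\ell\ge2).$$
The cost of knowing a node should be that of the cheapest allocation among its children:
$$\rho_1=\rho,\qquad\rho_{\ell+1}(q)=\inf\big\{\mathbb E\rho_\ell(t):\ \mathbb E[a^2\kappa_\ell(t)]\ge q\big\}. \tag{2}$$
The infimum is over random variables $t\in[0,1]$ coupled with $a$.

**c) The barrier.** Suppose $P_1$ and $P_{L-1}$ have no linear part, and consider the subtree under a child of a root. Learning a small fraction $q$ of it costs order $q$, but gains only order $q^2$. An algorithm that acquires directions one at a time has to cross this barrier.

## 3 Main Theoretical Results

**Assumption 1.** The density $p$ is smooth in $z$, with derivatives of at most exponential growth. For a constant $K$ independent of $d$,
$$\int e^{y^2/K}d\nu\le K,\qquad|\log p(y|z)|\le K(1+|y|),\qquad\mathbb E\|\nabla_z\log p(y|z)\|^2\le K.$$

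This covers $y=f(z)+\sqrt\Delta\xi$ for smooth bounded $f$ with $\mathbb E\|\nabla f\|^2=O(1)$, and in particular (1). It also covers
$$y=f_0(\sqrt{1-\tau}\,z+\sqrt\tau\,z')+\sqrt\Delta\,\xi,\qquad z'\sim\mathcal N(0,I_m),$$
for **every** measurable $f_0:\mathbb R^m\to[-1,1]$ and any fixed $\tau\in(0,1)$. Indeed, the score is $\sqrt{(1-\tau)/\tau}\,\mathbb E[z'|y,z]$. The squared norm of this conditional mean is at most twice the relative entropy of the conditional law of $z'$, which is $O(1+|y|)$.

**Theorem 1.** *Under Assumption 1, let $m/d\to0$ and $n/(dm)\to\alpha\in(0,\infty)$. Then*
$$\frac{I(W;\mathcal D_n)}{dm}=\min_{Q\in\mathcal Q}V(Q)+o(1).$$
*Moreover, there are $Q^\pm\in\mathcal Q$ with $V(Q^\pm)=\min V+o(1)$ such that*
$$\mathcal E(Q^-)-o(1)\le\mathrm{err}_n\le\mathcal E(Q^+)+o(1).$$

Some restriction on $m$ is needed: for $m=d$, a radial target carries no information about $W$, and the formula fails.

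**Proof sketch —** (i) We add Gaussian side information with a matrix signal-to-noise ratio $R$. (ii) The information density concentrates at speed $dm$, while test matrices have entropy $m^2\ll dm$. With monotonicity in $R$, this forces the overlap to concentrate. (iii) The free energy then approximately solves a Hamilton–Jacobi equation in $(n,R)$. We compare it with the Hopf solution using estimates that are uniform in $m$ and need no convexity of $\mathcal I$. The proof is in Appendix A.

**From general targets to deep MIGHT —** Let $\mathcal I_g,\mathcal E_g$ be the functionals of Section 2 for the $r$-dimensional channel (1), with $h\sim\mathcal N(0,I_r)$. We identify a vector with the corresponding diagonal matrix, and set
$$\Phi_\alpha(q)=\frac1r\sum_{j=1}^r\rho_L(q_j)+\alpha\,\mathcal I_g(q),\qquad q\in[0,1]^r.$$

**Theorem 2.** *For the targets of Section 1.2, let $n/(dm)\to\alpha\in(0,\infty)$. Then*
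$$\frac{I(W,(a_u);\mathcal D_n)}{dm}\to\min\Phi_\alpha .$$
*The limit is concave in $\alpha$, hence differentiable outside a countable set. At every point of differentiability,*
$$\mathrm{err}_n\to e(\alpha):=\mathcal E_g(q^\star),$$
*where $q^\star$ is any minimizer of $\Phi_\alpha$.*

The recursion (2) thus makes the renormalization picture exact.

**Corollary 1.** *In the setting of Theorem 2:*

1. *$e(\alpha)\to0$ as $\alpha\to\infty$. If $c_{11}=0$, then $e(\alpha)$ equals the trivial error $\mathcal E_g(0)$ for all small $\alpha$.*
2. *If $r=1$ and $a^2=1$, put $\kappa=\kappa_{L-1}\circ\dots\circ\kappa_1$. Then $e(\alpha)=\mathcal E_g(\kappa(t^\star))$, where $t^\star$ minimizes $\rho(t)+\alpha\mathcal I_g(\kappa(t))$ on $[0,1]$.*
3. *Suppose also that all $P_\ell$ equal $P$ and that $g$ is not constant. Set*
$$\bar\alpha_c=\frac{\log\mathbb E_{z\sim\mathcal N(0,1)}P'(z)^2}{2\,\mathcal I_g(0)}.$$
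*Let $L\to\infty$ with $\alpha/L\to\bar\alpha$. Then $e(\alpha)\to\mathcal E_g(0)$ if $\bar\alpha<\bar\alpha_c$, and $e(\alpha)\to0$ if $\bar\alpha>\bar\alpha_c$.*

At large depth, each layer therefore costs $\bar\alpha_c\,dm$ samples, although it adds only $o(dm)$ parameters. Theorem 2 and Corollary 1 are proved in Appendix B.

**From Bayes-optimal to gradient-based learning —** The last theorem is proved in Appendix C.

**Theorem 3.** *Consider the targets of Section 1.2 with $L\ge3$ and $c_{11}=c_{L-1,1}=0$. For every $\varepsilon_0>0$ there is $c>0$ with the following property. If $n\le d^{1+\varepsilon_1+c}$, then every $d^{1-\varepsilon_0}$-product algorithm satisfies $\mathbb E\|W\mathsf P\|_F^2=o(m)$, and its excess test error is at least $\mathcal E_g(0)-o(1)$.*

By Corollary 1, the Bayes error tends to zero at $n=d^{1+\varepsilon_1+c}$. The gap is polynomial, and it rests on no complexity assumption.

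## 4 Consequences for the Conjecture on Efficient Hierarchical Learning

Dandi et al. (2025) conjecture that gradient descent needs low-degree correlations between the label and the features of every level. Under the hypotheses of Theorem 3, the Hermite coefficients of $f$ of orders $1$, $2$ and $3$ vanish asymptotically (apply Lemmas 4 and 6 with $Q=qI$). The theorem thus confirms the conjecture for these targets near the optimal sample scale.

The failure is caused by depth. When $\varepsilon_1\deg P_1<1$, the procedure of Dandi et al. is itself a $d^{1-\Omega(1)}$-product algorithm. It learns their noiseless $L=2$ targets from $d^{1+\varepsilon_1+\delta}$ samples, for any small $\delta>0$. For deeper trees they predicted a first transition at the same scale. Under the hypotheses of Theorem 3, this prediction is right for the Bayes estimator and wrong for this class of gradient methods.

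**Conclusion —** One variational formula gives the statistical limits for all targets with $o(d)$ indices and bounded Fisher information. On deep hierarchical targets it can be solved, and narrow gradient methods fall polynomially short of it. We have not determined the exact sample exponent of these methods. The conjecture also remains open when width times number of steps is of order $d$ or more.

## A General targets: Proof of Theorem 1

### A.1 Preliminaries

Put $N=dm$, and let $n$ range over $[0,2\alpha N]$. Constants $C$ depend only on $K$ and $\alpha$. Monotonicity of matrices refers to the order $\preceq$. Define
$$\Gamma=\mathbb E[\nabla\log p\,\nabla\log p^\top],\qquad B=I+m\Gamma,\qquad\langle A,M\rangle=\frac{\operatorname{Tr}AM}{2m},$$
so that $\langle B,I\rangle\le C$. With $\|\cdot\|_*$ the nuclear norm, set
$$|M|=\frac{\|B^{1/2}MB^{1/2}\|_*}{2m},\qquad|M|_+=\max_{0\preceq A\preceq B}\langle A,M\rangle .$$
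For symmetric $M$ we have $|M|=2|M|_+-\langle B,M\rangle$. We write $\bar\rho(Q)=\operatorname{Tr}\rho(Q)/m$.

Given $z$, the label is uniformly sub-Gaussian. Since $\nabla f=\mathbb E[y\nabla\log p\mid z]$, Cauchy–Schwarz gives $\mathbb E\nabla f\nabla f^\top\preceq C\Gamma$.

**Lemma 1.** *For $Q,Q'\in\mathcal Q$,*
$$\mathcal I(Q)-\mathcal I(Q')\le|Q'-Q|_+,\qquad\mathcal E(Q)-\mathcal E(Q')\le C|Q'-Q|_+.$$
*For $A\succeq0$, the increment $\mathcal I(Q+A)-\mathcal I(Q)$ is nonincreasing in $Q$. If $\lambda\mapsto Q_\lambda$ is nondecreasing on an interval, then $\operatorname{avg}\mathcal I(Q_\lambda)\le\mathcal I(\operatorname{avg}Q_\lambda)$.*

*Proof.* Let $p_Q(y|\omega)=\mathbb E\,p(y|\omega+\omega')$, and define $f_Q(\omega)$ likewise. Up to additive constants,
$$\mathcal I=-\mathbb E\int p_Q\log p_Q\,d\nu,\qquad\mathcal E=-\mathbb Ef_Q^2.$$
As $Q$ varies, the law of $\omega$ follows the forward heat equation, while $p_Q$ and $f_Q$ follow the backward one. Hence
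$$d\mathcal I=-\tfrac12\operatorname{Tr}(J(Q)\,dQ),\qquad d\mathcal E=-\operatorname{Tr}(\mathbb E[\nabla f_Q\nabla f_Q^\top]\,dQ).$$
Here $J(Q)$ is the second moment matrix of $\nabla\log p_Q=\mathbb E[\nabla\log p\mid\omega,y]$.

By conditional Jensen, $J$ is nondecreasing, $0\preceq mJ\preceq B$, and $m\,\mathbb E\nabla f_Q\nabla f_Q^\top\preceq CB$. This proves the two inequalities and the claim on increments. In particular, $\mathcal I$ is concave along positive directions.

For a finite chain, the mean of the first $j-1$ elements lies below the $j$-th, so Jensen's inequality follows by induction. Riemann sums give the general case. ∎

### A.2 Side Information

For $R\succeq0$ let $S_R=\sqrt d\,R^{1/2}W+Z$, with $Z$ a standard Gaussian matrix. Put $\mathcal G=(\mathcal D_n,S_R)$ and
$$\hat W=\mathbb E[W|\mathcal G],\quad\hat Q=\hat W\hat W^\top,\quad Q_n(R)=\mathbb E\hat Q,\quad F_n(R)=\langle R,I\rangle-\frac{I(W;\mathcal G)}N .$$
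For $A\succeq0$, observing $S_{R+A}$ is equivalent to observing $S_R$ and an independent $S_A$. So $Q_n$ is nondecreasing. The I-MMSE identity (Guo et al., 2005) gives
$$F_n(R+A)-F_n(R)=\int_0^1\langle A,Q_n(R+tA)\rangle\,dt. \tag{3}$$
Adding a fresh sample $(x,y)$ gives
$$F_{n+1}(R)-F_n(R)=-j_n(R)/N,\qquad j_n(R)=I(W;y\mid\mathcal G,x)\in[0,C]. \tag{4}$$
Both $j_n(R)$ and the Bayes error $\mathrm{err}_n(R)$ given $\mathcal G$ are nonincreasing in $R$.

Let
$$\psi(R)=\langle R,I\rangle-\frac{\log\det(I+R)}{2m}=\max_{Q\in\mathcal Q}\{\langle R,Q\rangle-\bar\rho(Q)\}.$$
We claim that
$$0\le F_0(R)-\psi(R)\le\langle R,I\rangle(m+1)/d. \tag{5}$$
Let $G$ be a standard Gaussian $m\times d$ matrix, coupled so that $G=(GG^\top)^{1/2}W$. Then $N(F_0-\psi)$ is the relative entropy of $S_R$ with respect to $R^{1/2}G+Z$. By convexity, this is at most $\frac12\mathbb E\|R^{1/2}(G-\sqrt dW)\|_F^2$. The matrix $\mathbb E((GG^\top)^{1/2}-\sqrt dI)^2$ is a multiple of $I$, with trace at most $\mathbb E\|GG^\top-dI\|_F^2/d=m(m+1)$. This proves (5).

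### A.3 Concentration of the Overlap

Fix $\delta,T>0$. Write $R_\lambda=R+\lambda B$, and let $\operatorname{avg}$ denote the average over $\lambda\in[0,\delta]$.

**Lemma 2.** *Uniformly in $n$ and in $R\succeq0$ with $\langle R,I\rangle\le T$,*
$$\operatorname{avg}\big|j_n(R_\lambda)-\mathcal I(Q_n(R_\lambda))\big|\to0,\qquad\operatorname{avg}\big|\mathrm{err}_n(R_\lambda)-\mathcal E(Q_n(R_\lambda))\big|\to0.$$

*Proof.* Let $W^1,W^2,\dots$ be independent samples from the posterior.

*Step 1: posterior fluctuations.* Let $\mathsf C$ be the $N\times N$ posterior covariance of $B^{1/2}W$ at $R_\lambda$. The standard formula for the derivative of the MMSE in a Gaussian channel reads $\partial_\lambda\mathbb E\operatorname{Tr}\mathsf C=-d\,\mathbb E\|\mathsf C\|_F^2$. Since $\operatorname{Tr}\mathsf C\le\operatorname{Tr}B$, we get
$$\operatorname{avg}\mathbb E\|\mathsf C\|_F^2\le Cm/(d\delta).$$
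The projector $I_m\otimes W^{2\top}W^2$ has rank $m^2$, so
$$\mathbb E\big[\|B^{1/2}(W^1-\hat W)W^{2\top}\|_F^2\,\big|\,\mathcal G,W^2\big]\le m\|\mathsf C\|_F.$$
Using $\|MB^{1/2}\|_*\le\|M\|_F\sqrt{\operatorname{Tr}B}$, we obtain
$$\operatorname{avg}\mathbb E|(W^1-\hat W)W^{2\top}|\le C\big(m/(d\delta)\big)^{1/4}.$$
By Jensen and transposition, the same bound holds for $\hat W(W^2-\hat W)^\top$. Hence $\operatorname{avg}\mathbb E|W^1W^{2\top}-\hat Q|\to0$.

*Step 2: the information density concentrates.* Let $\iota(\mathcal G)$ be the logarithm of the posterior-to-prior ratio at the true $W$. Writing $E'=\sqrt d\,R^{1/2}(W'-W)$, we have
$$\iota(\mathcal G)=-\log\int\prod_\mu\frac{p(y_\mu|W'x_\mu)}{p(y_\mu|Wx_\mu)}\;e^{\operatorname{Tr}(E'Z^\top)-\|E'\|_F^2/2}\,dW'.$$
By rotation invariance, its law given $W$ does not depend on $W$. It is $2\sqrt{d\operatorname{Tr}R}$-Lipschitz in $Z$. Replacing a sample $(x,y)$ by $(x',y')$ changes it by at most $2K(2+|y|+|y'|)$. By Gaussian concentration and Azuma's inequality for sub-Gaussian increments, $\iota(\mathcal G)$ is sub-Gaussian around its mean, with variance proxy $C_TN$.

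*Step 3: fluctuations of $\hat Q$.* Fix $s\in(0,\delta)$ and $0\preceq A\preceq B$. Let $S'$ be an independent observation of strength $sA$, and set
$$U_A=\mathbb E[\iota(\mathcal G,S')-\iota(\mathcal G)\mid\mathcal G].$$
This is the mutual information of $W$ and $S'$ under the posterior. The Gaussian capacity bound and (3) give, respectively,
$$U_A\le sN\langle A,I-\hat Q\rangle,\qquad\mathbb EU_A\ge sN\langle A,I-Q_n(R+sB)\rangle.$$
Therefore
$$\langle A,\hat Q-Q_n(R+sB)\rangle\le\frac{\mathbb EU_A-U_A}{sN}.$$
By Step 2 and conditional Jensen, $U_A-\mathbb EU_A$ is sub-Gaussian with proxy $O(N)$.

Write $A=B^{1/2}A'B^{1/2}$, and let $A'$ run over an $\eta$-net of $\mathcal Q$ in operator norm, of size at most $(3/\eta)^{m^2}$. The sub-Gaussian maximal inequality yields
$$\mathbb E|\hat Q-Q_n(R+sB)|_+\le C\eta+O\Big(s^{-1}\sqrt{m\log(3/\eta)/d}\Big).$$
Since $\eta$ is arbitrary, the left side is $o(1)$. The identity $|M|=2|M|_+-\langle B,M\rangle$ and the monotonicity of $Q_n$ now give
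$$\mathbb E|\hat Q-Q_n(R)|\le2\langle B,Q_n(R+sB)-Q_n(R)\rangle+o(1).$$
Apply this at $R_\lambda$ and average. The function $\lambda\mapsto\langle B,Q_n(R_\lambda)\rangle$ is bounded, so the right side averages to at most $Cs/\delta+o(1)$. As $s$ is arbitrary, combining with Step 1 gives
$$\operatorname{avg}\mathbb E|W^1W^{2\top}-Q_n(R_\lambda)|\to0. \tag{6}$$

*Step 4: a fresh sample.* Put $Q=Q_n(R_\lambda)$ and $\bar p(y)=\mathbb E[p(y|Wx)\mid\mathcal G,x]$. Then
$$j_n-\mathcal I(Q)=\mathbb E\int(p_Q\log p_Q-\bar p\log\bar p)\,d\nu.$$
The region $|y|>y_0$ contributes uniformly little for large $y_0$. On $|y|\le y_0$ all the densities are bounded. By Weierstrass approximation, it suffices to compare $\mathbb E\int\bar p^{\,k}d\nu$ and $\mathbb E\int p_Q^k\,d\nu$ on this region, for each fixed $k$.

Both equal $\mathbb E\int\prod_{a\le k}p(y|z^a)\,d\nu$ for jointly Gaussian standard vectors $z^a$. Their cross-covariances are $W^aW^{b\top}$ in the first case (conditionally on the $W^a$), and $Q$ in the second. Interpolate linearly between the two covariances. With $M_{ab}=W^aW^{b\top}-Q$, the derivative is bounded by a constant times
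$$\sum_{a<b}\mathbb E\int_{|y|\le y_0}\big|\nabla p(y|z^a)^\top M_{ab}\nabla p(y|z^b)\big|\,d\nu.$$
On this region, $\mathbb E\int\nabla p\nabla p^\top d\nu\preceq C_{y_0}B/m$. Expand $B^{1/2}M_{ab}B^{1/2}$ in singular vectors and apply Cauchy–Schwarz. Each term is then at most $2C_{y_0}|M_{ab}|$, and (6) proves the first claim.

For the second, use $\mathrm{err}_n(R_\lambda)=\mathbb Ef^2-\mathbb Ef(W^1x)f(W^2x)$ and the same interpolation. ∎

### A.4 The Variational Formula

Let
$$H_n(R)=\max_{Q\in\mathcal Q}\Big\{\langle R,Q\rangle-\bar\rho(Q)-\frac nN\mathcal I(Q)\Big\}.$$

**Proposition 1.** *$F_n(R)=H_n(R)+o(1)$, uniformly in $n$ and in $0\preceq R\preceq B$.*

At $R=0$ this is the first claim of Theorem 1.

*Proof of the lower bound.* Fix $\eta,\delta>0$ and $Q\in\mathcal Q$ with $Q\preceq(1-\eta)I$. Set
$$\tilde F_n(R)=\operatorname{avg}F_n(R_\lambda),\qquad\tilde Q_n(R)=\operatorname{avg}Q_n(R_\lambda),\qquad G_n=\min_{R\succeq0}\{\tilde F_n(R)-\langle R,Q\rangle\}.$$
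By (4) and (5), the minimum is attained at a point with $\langle R,I\rangle\le C_\eta$. Also $G_0\ge-\bar\rho(Q)$.

Let $R$ be a minimizer for $G_{n+1}$. By (4), it is optimal for $G_n$ up to $C/N$. For $0\preceq A\preceq B$ and $s=N^{-1/2}$, (3) gives
$$s\langle A,Q\rangle-\frac CN\le\tilde F_n(R+sA)-\tilde F_n(R)\le s\langle A,\tilde Q_n(R+sB)\rangle\le s\langle A,\tilde Q_n(R)\rangle+\frac{Cs^2}\delta.$$
Thus $|Q-\tilde Q_n(R)|_+=o(1)$. By Lemma 2 and then Lemma 1,
$$\operatorname{avg}j_n(R_\lambda)\le\mathcal I(\tilde Q_n(R))+o(1)\le\mathcal I(Q)+o(1).$$
Hence
$$G_{n+1}-G_n\ge\tilde F_{n+1}(R)-\tilde F_n(R)\ge-(\mathcal I(Q)+o(1))/N.$$
Summing over $n$ and using $F_n\ge\tilde F_n-C\delta$, we get for every $R\succeq 0$
$$F_n(R)\ge\langle R,Q\rangle-\bar\rho(Q)-\frac nN\mathcal I(Q)-C\delta-o(1).$$
When $R\preceq B$, replacing an arbitrary $Q\in\mathcal Q$ by $(1-\eta)Q$ loses at most $C\eta$, by Lemma 1. Now let $\delta,\eta\to0$.

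*Proof of the upper bound.* Let $\check V_t$ be the convex envelope of $\bar\rho+t\mathcal I$ on $\mathcal Q$. For fixed $Q$, the map $t\mapsto\check V_t(Q)$ is an infimum of affine functions, so it is concave. It equals $\bar\rho(Q)$ at $t=0$, and it lies below $\bar\rho(Q)+t\mathcal I(Q)$. All its slopes are therefore at most $\mathcal I(Q)$.

For fixed $\gamma\in(0,1)$, define
$$H_n^\gamma(R)=\max_{Q\in\mathcal Q}\big\{\langle R,Q\rangle-\check V_{n/N}(Q)-\gamma\langle B,Q^2\rangle\big\},$$
and let $Q_*$ be the maximizer. Then $H_n-C\gamma\le H_n^\gamma\le H_n$. The slope bound gives
$$H^\gamma_{n+1}(R)-H_n^\gamma(R)\ge-\mathcal I(Q_*)/N. \tag{7}$$
By concavity, the objective at $Q_*+M$ is below its maximum by at least $\gamma\langle B,M^2\rangle$. Maximizing $\langle A,M\rangle-\gamma\langle B,M^2\rangle$ over $M$ gives
$$H_n^\gamma(R+A)-H_n^\gamma(R)\le\langle A,Q_*\rangle+\frac{\operatorname{Tr}(AB^{-1}A)}{8m\gamma}. \tag{8}$$

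Let
$$M_n=\max_{R\succeq0}\{F_n(R)-H_n^\gamma(R)-\gamma\langle R,I\rangle\}.$$
By (4) and (5), for large $d$ the maximum is attained with $\langle R,I\rangle\le C/\gamma$, and $M_0\le C\gamma$.

Let $R$ be a maximizer for $M_{n+1}$. It is optimal for $M_n$ up to $C/N$. For $0\preceq A\preceq B$, put $A'=\gamma^3B+\gamma^2A$. Since $A'\preceq2\gamma^2B$, we have $\operatorname{Tr}(A'B^{-1}A')\le4\gamma^4\operatorname{Tr}B$. By (3), near-optimality and (8),
$$\gamma^2\langle A,Q_n(R+\gamma^3B)\rangle\le F_n(R+A')-F_n(R)\le\gamma^2\langle A,Q_*\rangle+C\gamma^3+C/N.$$
So $|Q_n(R+\gamma^3B)-Q_*|_+\le C\gamma+o(1)$. Monotonicity, Lemma 2 with $\delta=\gamma^3$, and Lemma 1 give
$$j_n(R)\ge\operatorname{avg}j_n(R_\lambda)\ge\mathcal I(Q_n(R+\gamma^3B))-o(1)\ge\mathcal I(Q_*)-C\gamma-o(1).$$
With (4) and (7), this yields $M_{n+1}-M_n\le(C\gamma+o(1))/N$. Hence $M_n\le C\gamma+o(1)$, and we let $\gamma\to0$. ∎

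### A.5 The Bayes Error

**Lemma 3.** *Let $S$ be conditionally independent of the samples given the target. Suppose $I(S;\mathcal D_n)\le\delta N$ and $n\ge\sqrt\delta N+1$. Then for some $n'\in[n-\sqrt\delta N-1,n]$, the error $\mathrm{err}_n$ exceeds the Bayes error given $(\mathcal D_{n'},S)$ by at most $C\sqrt\delta$.*

*Proof.* By the chain rule, some such $n'$ has $I(S;y\mid\mathcal D_{n'},x)\le\sqrt\delta$. Revealing $S$ reduces the error by
$$\mathbb E\big(\mathbb E[y|\mathcal D_{n'},S,x]-\mathbb E[y|\mathcal D_{n'},x]\big)^2.$$
Since $y$ is conditionally sub-Gaussian, the Donsker–Varadhan inequality bounds this by $C\,I(S;y\mid\mathcal D_{n'},x)$. Finally, $\mathrm{err}_n\le\mathrm{err}_{n'}$. ∎

Now let $n/N\to\alpha$, and fix a small $\delta>0$.

*Lower bound on the error.* Let $Q^-$ attain $H_n(2\delta B)$. It minimizes $V$ up to $C\delta+o(1)$. For $0\preceq A\preceq B$, Proposition 1 and (3) give
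$$\delta\langle A,Q^-\rangle\ge H_n(2\delta B)-H_n(2\delta B-\delta A)\ge\delta\langle A,Q_n(\delta B)\rangle-o(1).$$
Lemma 2 at $R=0$ and Lemma 1 then give
$$\mathrm{err}_n\ge\mathcal E(Q_n(\delta B))-o(1)\ge\mathcal E(Q^-)-o(1).$$

*Upper bound on the error.* Apply Lemma 3 to $S=S_{2\delta B}$, for which $I(S;\mathcal D_n)\le I(S;W)\le C\delta N$. Let $Q^+$ attain $H_{n'}(0)$. It minimizes $V$ up to $C\sqrt\delta+o(1)$, and for $0\preceq A\preceq B$,
$$\delta\langle A,Q^+\rangle\le H_{n'}(\delta A)-H_{n'}(0)\le\delta\langle A,Q_{n'}(\delta B)\rangle+o(1).$$
Lemma 2 at $R=\delta B$ and Lemma 1 give
$$\mathrm{err}_n-C\sqrt\delta\le\mathrm{err}_{n'}(2\delta B)\le\mathcal E(Q_{n'}(\delta B))+o(1)\le\mathcal E(Q^+)+o(1).$$
Letting $\delta\to0$ slowly with $d$ proves Theorem 1. ∎

## B Deep targets: Proof of Theorem 2

### B.1 Asymptotic Gaussianity

With probability tending to one, the empirical law of the weights entering a node is $o(1)$-close to the law of $a$, uniformly over nodes. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound. Errors and normalized informations are bounded, so we may restrict to this event. We treat the weights as known until the end of Section B.4.

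Constants now depend on the fixed parameters of the target. The symbol $\epsilon$ denotes a quantity that is uniformly $O(d^{-c_1})$ for some $c_1>0$.

Let $z^1,z^2,\dots$ be copies of $z$ that share $\omega$ and have independent $\omega'$. For a polynomial $Y$ with normalized Hermite coefficient tensors $Y^{(p)}$, Mehler's formula gives
$$\mathcal K[Y](Q):=\operatorname{Cov}(Y(z^1),Y(z^2))=\sum_{p\ge1}Y^{(p)}\cdot Q^{\otimes p}Y^{(p)}.$$
This is nondecreasing in $Q$. Let $\Sigma(Q)=\operatorname{Cov}(h(z^1),h(z^2))\in\mathbb R^{r\times r}$.

The next lemma is the second-order Poincaré inequality (Chatterjee, 2009; Nourdin et al., 2009), in the form we need.

**Lemma 4.** *Let $\zeta=(\zeta_1,\dots,\zeta_s)$ consist of centered polynomials of bounded degree and variance in a standard Gaussian vector, with $\mathbb E\|\nabla^2\zeta_a\|_{\rm op}^4\le\delta$. Let $G$ be centered Gaussian with the same covariance. For a fixed smooth $\varphi$ with derivatives of polynomial growth, $|\mathbb E\varphi(\zeta)-\mathbb E\varphi(G)|\le C\delta^{1/4}$.*

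*Proof.* Let $O_t$ be the Ornstein–Uhlenbeck semigroup, and set $T_{ab}=\int_0^\infty e^{-t}(O_t\nabla\zeta_a)\cdot\nabla\zeta_b\,dt$. Integration by parts gives
$$\mathbb E\zeta_a\varphi(\zeta)=\sum_b\mathbb ET_{ab}\partial_b\varphi(\zeta),\qquad\mathbb ET=\operatorname{Cov}\zeta.$$
The Poincaré inequality and hypercontractivity give $\operatorname{Var}T_{ab}\le C\delta^{1/2}$. For independent $G$, the derivative of $\mathbb E\varphi(\sqrt t\zeta+\sqrt{1-t}G)$ is $\frac12\sum_{a,b}\mathbb E(T_{ab}-\mathbb ET_{ab})\partial_{ab}\varphi$, which is $O(\delta^{1/4})$. ∎

Let $w_u=a_u^2/\sum a_{u'}^2$, the sum running over the children of the parent of $u$. Then $w_u\le C/b_\ell$ for $u$ of level $\ell$.

Suppose $\operatorname{Var}Y_u=1+\epsilon$ at level $\ell$, as is true for the leaves. Then $\beta_u^2=(1+\epsilon)w_u$. The Hessian of the parent feature is block diagonal, so
$$\mathbb E\|\nabla^2h_v\|_{\rm op}^4\le\sum_u\beta_u^4\,\mathbb E\|\nabla^2Y_u\|_F^4\le C/b_\ell.$$
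Lemma 4 gives $\operatorname{Var}Y_v=1+\epsilon$, so these estimates hold at all levels.

For $u$ of level $2\le\ell<L$, apply Lemma 4 to $(h_u(z^1),h_u(z^2))$, and to $(h_u,\theta\cdot z)$ for unit vectors $\theta$. We obtain
$$\mathcal K[Y_u](Q)=\kappa_\ell(\mathcal K[h_u](Q))+\epsilon,\qquad\|\mathbb E\nabla Y_u-c_{\ell1}\mathbb E\nabla h_u\|\le\epsilon. \tag{9}$$
Next apply it to $(h(z^a))_{a\le k}$, and use the polynomial approximation from Step 4 of Lemma 2. Uniformly in $Q$, this gives
$$\mathcal I(Q)=\mathcal I_g(\Sigma(Q))+o(1),\qquad\mathcal E(Q)=\mathcal E_g(\Sigma(Q))+o(1). \tag{10}$$

### B.2 Removing Off-Diagonal Overlaps

**Lemma 5.** *Split the coordinates into blocks, and put $Q_u=((Q^2)_{uu})^{1/2}$. If $p\ge2$ and $T_u$ is a $p$-tensor supported on block $u$, then*
$$\Big(\sum_uT_u\Big)\cdot Q^{\otimes p}\Big(\sum_uT_u\Big)\le\sum_uT_u\cdot Q_u^{\otimes p}T_u.$$

*Proof.* Let $A_{uv}=(Q_{uv}Q_{vu})^{1/2}$, so that $\sum_vA_{uv}^2=Q_u^2$. The singular value decomposition of $Q_{uv}^{\otimes p}$ gives
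$$2\,T_u\cdot Q_{uv}^{\otimes p}T_v\le T_u\cdot A_{uv}^{\otimes p}T_u+T_v\cdot A_{vu}^{\otimes p}T_v.$$
It remains to show that $\sum_vA_{uv}^{\otimes p}\preceq Q_u^{\otimes p}$.

The map $M\mapsto M^{1/2}\otimes M^{1/2}$ is concave on positive semidefinite matrices (Lieb, 1973; Ando, 1979). It is homogeneous of degree one, hence superadditive. This proves the case $p=2$. For $p>2$, bound the remaining factors using $A_{uv}\preceq Q_u$, which holds because the square root is operator monotone. ∎

Given leaf values $q\in[0,1]^m$, define $t_i=q_i$ on the leaves, and $t_v=\sum_uw_u\kappa_\ell(t_u)$ for $v$ of level $\ell+1$. Each $t_v$ is $C$-Lipschitz for the average $\ell^1$ distance on its leaves.

**Lemma 6.** *Let $Q\in\mathcal Q$ and $q_i=\|Qe_i\|$. Then*
$$\Sigma(Q)\preceq\operatorname{diag}(t_j)_{j\text{ root}}+\epsilon I,\qquad\operatorname{Tr}\rho(Q)\ge\sum_i\rho(q_i).$$
*The same holds for the subtree under any node of level at least $2$.*

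*Proof.* For $k\ge2$, Jensen's inequality gives $(Q^k)_{ii}\ge q_i^k$. This proves the second inequality.

Let $\Pi$ project on the span of the $m_2$ weight vectors $(\beta_i)_{i\text{ child of }v}$ of the level-2 nodes. For these nodes, $\mathbb E\nabla h_v$ lies in the range of $\Pi$. By (9) and induction, $\mathbb E\nabla h_v$ and $\mathbb E\nabla Y_v$ are within $\epsilon$ of this range at all levels from $2$ upward.

*Case $Q\succeq\Pi$.* Here $Q\Pi=\Pi$. So for every node $u$ of level at least $2$, the matrix $Q_u$ dominates the corresponding block of $\Pi$. Also $\|Q_ue_i\|=q_i$. We prove $\mathcal K[h_v](Q)\le t_v+\epsilon$ by induction on the level, for $Q$ acting on the leaves of $v$.

At level $2$, the term $p=1$ is at most $c_{11}^2$, and Lemma 5 bounds the other terms. Their total is at most $t_v$.

At higher levels, the term $p=1$ is at most $\sum_u\beta_u^2\|\mathbb E\nabla Y_u\|^2$. Moreover $\|\mathbb E\nabla Y_u\|^2\le\mathbb E\nabla Y_u\cdot Q_u\mathbb E\nabla Y_u+\epsilon$. With Lemma 5 and (9),
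$$\mathcal K[h_v](Q)\le\sum_u\beta_u^2\mathcal K[Y_u](Q_u)+\epsilon=\sum_uw_u\kappa_\ell(\mathcal K[h_u](Q_u))+\epsilon\le t_v+\epsilon.$$
The same splitting, applied to $\theta\cdot h$ for a unit vector $\theta$, gives $\theta^\top\Sigma(Q)\theta\le\sum_j\theta_j^2t_j+\epsilon$.

*General case.* Define $\bar Q$ by $I-\bar Q=\operatorname{Cov}(z\mid\omega,\Pi z)$. Then $\bar Q\succeq Q$, $\bar Q\succeq\Pi$ and $\operatorname{rank}(\bar Q-Q)\le m_2$. Hence $\Sigma(Q)\preceq\Sigma(\bar Q)$, and
$$\sum_i(\|\bar Qe_i\|-q_i)^2\le\|\bar Q-Q\|_F^2\le m_2=\epsilon m.$$
The first case and the Lipschitz bound on $t_j$ finish the proof. ∎

### B.3 Optimization over the Tree

Each $\rho_\ell$ is nondecreasing, vanishes at $0$, and is finite on $[0,1)$. It is convex, because couplings can be mixed. It tends to infinity at $1$: if $\mathbb E[a^2\kappa_\ell(t)]$ is close to $1$, then $t$ is close to $1$ with probability bounded below. So $\rho_\ell:[0,1]\to[0,\infty]$ is continuous.

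Let $\mathrm{cost}_v$ be the average of $\rho(q_i)$ over the leaves of $v$.

**Lemma 7.** *For nodes $v$ of level $\ell$:*

1. *If $t_v\to t$ along a sequence of nodes and leaf values, then $\liminf\mathrm{cost}_v\ge\rho_\ell(t)$.*
2. *For $t<1$ and $\eta>0$, there is $\bar q<1$ such that, for large $d$, every $v$ admits leaf values at most $\bar q$ with $t_v\ge t-\eta$ and $\mathrm{cost}_v\le\rho_\ell(t)+\eta$.*

*Proof.* Both claims are clear for leaves. Assume them at level $\ell$, and let $v$ have level $\ell+1$.

(1) By compactness, for each $T$ we have $\mathrm{cost}_u\ge\min(\rho_\ell(t_u),T)-o(1)$, uniformly over the children $u$. Along a subsequence, the empirical law of $(a_u,t_u)$ converges to a coupling $(a,t')$ with $\mathbb E[a^2\kappa_\ell(t')]=t$. Letting $T\to\infty$ gives $\liminf\mathrm{cost}_v\ge\mathbb E\rho_\ell(t')\ge\rho_{\ell+1}(t)$.

(2) Take a nearly optimal coupling $(a,t')$ in (2), and round $t'$ down to a fine finite grid in $[0,1)$. Assign grid values to the children so that their joint empirical law with the $a_u$ tends to that of $(a,t')$. Then apply the induction hypothesis to each of the finitely many grid values. ∎

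### B.4 Completing the Proof

*Lower bound on $\min V$.* Take any sequence of matrices $Q$, with leaf values as in Lemma 6. Pass to a subsequence along which the vector of root values tends to $t$ and $\Sigma(Q)\to\Sigma$. Lemmas 6 and 7 and (10) give $\Sigma\preceq\operatorname{diag}t$ and
$$\liminf V(Q)\ge\frac1r\sum_j\rho_L(t_j)+\alpha\mathcal I_g(\Sigma)\ge\Phi_\alpha(t). \tag{11}$$

*Upper bound on $\min V$.* Given $t\in[0,1)^r$, take leaf values $q$ from Lemma 7(2). For a large fixed $s$, put
$$Q=I-\big((I-\operatorname{diag}q)^{-1}+s\Pi\big)^{-1}.$$
This matrix is block diagonal over the level-2 nodes. It dominates both $\operatorname{diag}q$ and $\frac s{1+s}\Pi$. Its spectrum stays away from $1$, and it differs from $\operatorname{diag}q$ by a matrix of rank at most $m_2$. Hence $\operatorname{Tr}\rho(Q)\le\sum_i\rho(q_i)+o(m)$.

At level $2$ we have $\mathcal K[h_v](Q)\ge t_v-1/s$. Distinct blocks are independent, so (9) propagates this bound upward. Thus $\Sigma(Q)$ is diagonal, with entries at least $t_j-\eta-C/s-o(1)$. Letting $\eta\to0$ and $s\to\infty$, and using (10) and (11), we get $\min V\to\min\Phi_\alpha$. Theorem 1 now gives the limit of the mutual information.

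*The error.* We use the following fact. If $\Sigma\preceq\Sigma'$ and $\mathcal I_g(\Sigma)=\mathcal I_g(\Sigma')$, then $\mathcal E_g(\Sigma)=\mathcal E_g(\Sigma')$. Indeed, the additional part of $h$ that is revealed is then conditionally independent of $y$.

For the sequences $Q^\pm$ of Theorem 1, equality holds in (11). So $t$ minimizes $\Phi_\alpha$, and $\mathcal E(Q^\pm)\to\mathcal E_g(\Sigma)=\mathcal E_g(t)$ along the subsequence.

It remains to check that all minimizers have the same error. At a point of differentiability in $\alpha$, they all have the same value of $\mathcal I_g$, namely the derivative. By Lemma 1, $\mathcal I_g$ is submodular on diagonal matrices. Hence, if $t$ and $t'$ are minimizers, so is $t\wedge t'$. The fact above gives $\mathcal E_g(t)=\mathcal E_g(t\wedge t')=\mathcal E_g(t')$.

*Unknown weights.* Round the weights $\mathbf a=(a_u)$ to precision $1/d$, obtaining $\hat{\mathbf a}$. By independence of the children and hypercontractivity, induction on the level shows that each feature changes by $o(1)$ in $L^2$. Therefore
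$$I(\mathbf a;\mathcal D_n)\le I(\mathbf a;\mathcal D_n\mid W)\le H(\hat{\mathbf a})+\frac n{2\Delta}\mathbb E(f_{\mathbf a}-f_{\hat{\mathbf a}})^2=O(m\log d)+o(n)=o(N).$$
So the normalized mutual information has the same limit as with known weights. By Lemma 3, so does the error. ∎

### B.5 Proof of Corollary 1

(1) Since $\mathcal I_g(I)=0$, we have $\min\Phi_\alpha/\alpha\to0$ as $\alpha\to\infty$. Also $\mathcal E_g\le C\mathcal I_g$, as in Lemma 3. Hence $e(\alpha)\to0$.

If $c_{11}=0$, then $\kappa_1(t)\le t^2\le4\rho(t)$, and $\kappa_\ell(t)\le t$ for $\ell\ge2$. So $\rho_L(q)\ge q/C$. As $\mathcal I_g$ is Lipschitz, $q=0$ is the minimizer for small $\alpha$.

(2) Let $\mathcal J$ be concave and nonincreasing. Jensen's inequality and (2) give
$$\min(\rho_{\ell+1}+\mathcal J)=\min(\rho_\ell+\mathcal J\circ\kappa_\ell).$$
The function $\mathcal J\circ\kappa_\ell$ is again concave and nonincreasing, so we can iterate from $\mathcal J=\alpha\mathcal I_g$. Since $\rho_L(\kappa(t^\star))\le\rho(t^\star)$, the point $\kappa(t^\star)$ minimizes $\Phi_\alpha$.

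(3) Let $\chi=\mathbb EP'^2=\kappa_2'(1)>1$. The iterated preimages of any $s\in(0,1)$ under $\kappa_2$ increase to $1$, and the ratio of their successive distances to $1$ tends to $1/\chi$. Thus $\rho(\kappa^{-1}(s))/L\to\frac12\log\chi$.

If $\bar\alpha<\bar\alpha_c$, then for any $\eta>0$ and large $L$, the point $t=0$ beats every $t$ with $\kappa(t)\ge\eta$. So $\kappa(t^\star)\to0$.

Suppose $\bar\alpha>\bar\alpha_c$. Taking $s$ near $1$ shows that the minimum is at most $(\frac12\log\chi+o(1))L$. For small $\eta$, this excludes $\kappa(t)\le\eta$, because $\bar\alpha\mathcal I_g(\eta)>\frac12\log\chi$. It also excludes $\eta\le\kappa(t)\le1-\eta$, because concavity gives $\mathcal I_g(1-\eta)\ge\eta\,\mathcal I_g(0)>0$. So $\kappa(t^\star)\to1$. ∎

## C Gradient methods: Proof of Theorem 3

We keep the conventions of Section B.1. Set $q=d^{-3c}$, where $c$ is sufficiently small in terms of $\varepsilon_0$ and the target. Constants $C$ do not depend on $c$.

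### C.1 Reduction to One Subtree

Fix a node $u$ of level $L-1$, with $M=m/m_{L-1}$ leaves. Let $W_u$ be the corresponding rows of $W$. We will show that, uniformly in $u$,
$$\mathbb P\big(\|W_u\mathsf P\|_F^2\ge qM\big)\to0. \tag{12}$$
Summing over $u$ gives $\mathbb E\operatorname{Tr}Q=o(m)$ for $Q=W\mathsf PW^\top$. Any function of $\mathsf Px$ has error at least $\mathcal E(Q)$, even if $W$ is known. Since $c_{11}=0$, Lemma 6 gives $\|\Sigma(Q)\|\le C\operatorname{Tr}Q^2/m+\epsilon$. So (12) and (10) prove the theorem.

Give the algorithm the weights $\mathbf a$, the other rows of $W$, and the inner products of these rows with all the inputs. Only the restriction of $X$ to their orthogonal complement remains hidden. This space has dimension $(1-o(1))d$, and $W_u$ is uniform in it. Projecting the queries $\mathbf u$ on it can only increase $\|W_u\mathsf P\|_F$. From now on, $X$, $W=W_u$ and $d$ refer to this reduced problem, and $N=dM$.

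By Lemma 6, (9) and $c_{11}=c_{L-1,1}=0$,
$$\mathcal K[Y_u](Q)\le C(\operatorname{Tr}Q^2/M)^2+\epsilon\qquad(Q\in\mathcal Q).$$
Since $Y_u$ has bounded degree, this extends by scaling to $0\preceq Q\preceq2I$. The polynomial $t\mapsto\mathcal K[Y_u](Q+tI)$ has nonnegative coefficients, and its derivative at $0$ is $\mathbb E\|\mathbb E[\nabla Y_u|\omega]\|^2$. Evaluating it at $t=\sqrt q$ shows that this derivative is at most $Cq^{3/2}$ whenever $\operatorname{Tr}Q\le2qM$.

Clip $Y_u$ to $[-1/q,1/q]$, apply $O_q$, and call the result $\phi$. By hypercontractivity,
$$\mathbb E(\phi-Y_u)^2+\mathbb E\|\nabla\phi-\nabla Y_u\|^2\le Cq^2.$$
The quantities $|\phi|$, $\|\nabla\phi\|$ and $\|\nabla^2\phi\|_{\rm op}$ are everywhere at most $d^{Cc}$. With $\phi_Q(\omega)=\mathbb E\phi(\omega+\omega')$, we conclude that
$$\mathbb E\phi_Q^2+\mathbb E\|\nabla\phi_Q\|^2\le Cq^{3/2}\qquad\text{if }\operatorname{Tr}Q\le2qM. \tag{13}$$

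Write $h=h^0+\beta_uY_ue_j$, where $h^0$ is known. Let $\tilde{\mathbb P}$ be the model in which $g(h)$ is replaced by $g(h^0)+\partial_jg(h^0)\beta_u\phi(z)$. Put $\beta=Cm_{L-1}^{-1/2}$, so that $n\beta^2\le Cd^cN$. Then
$$\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})\le Cn\beta^2(q^2+\beta^2)=o(qN).$$
Every event $E$ satisfies
$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})+\log2}{\log(1/\tilde{\mathbb P}(E))}.$$
It is therefore enough to bound the $\tilde{\mathbb P}$-probability of the event in (12) by $e^{-\Omega(qN)}$.

Under $\tilde{\mathbb P}$, the labels can be simulated from $\beta\phi(z)+\xi$ by rescaling, shifting and adding independent noise. So we may assume that $y=\beta\phi(Wx)+\xi$. The likelihood of this channel relative to $\mathcal N(0,1)$, and its smoothed version, are
$$\mathsf L(y|z)=e^{\beta y\phi(z)-\beta^2\phi(z)^2/2},\qquad\mathsf L_Q(y|\omega)=\mathbb E\,\mathsf L(y|\omega+\omega').$$

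### C.2 A Bound for One Sample

For a small absolute constant $\theta>0$, let
$$S_Q(y,\omega)=\sup_{\delta\in\mathbb R^M}\mathsf L_Q(y|\omega+\delta)\,e^{-\theta\|\delta\|^2}.$$

**Lemma 8.** *Let $\operatorname{Tr}Q\le2qM$, and let $y\sim\mathcal N(0,1)$ and $\omega\sim\mathcal N(0,Q)$ be independent. Then $\mathbb ES_Q^4\le1+C\beta^2q^{3/2}$.*

*Proof.* The region $|y|>\beta^{-1/2}$ is negligible, since $S_Q\le e^{d^{Cc}\beta|y|}$. Outside it, the Hessian of $\log\mathsf L_Q$ has norm at most $d^{Cc}\beta^{1/2}\le\theta$. Hence
$$S_Q\le\mathsf L_Q\exp\big(\|\nabla\log\mathsf L_Q\|^2/(2\theta)\big).$$
Up to errors $O(d^{Cc}\beta^2(1+y^2))$, we have $\mathsf L_Q=1+\beta y\phi_Q$ and $\nabla\log\mathsf L_Q=\beta y\nabla\phi_Q$. Moreover $\mathbb E\,\mathsf L_Q=1$ exactly. Expanding the fourth power gives
$$\mathbb ES_Q^4\le1+6\beta^2\,\mathbb E\phi_Q^2+\frac{2\beta^2}\theta\,\mathbb E\|\nabla\phi_Q\|^2+O(d^{Cc}\beta^3).$$
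Now apply (13). ∎

### C.3 The Likelihood of a Transcript

We may assume that the right queries $\mathbf u_s$ are orthonormal, and that so are the left queries $\mathbf v$. We also follow each left query by a right query in the direction of the new component of $X^\top\mathbf v$. There are then at most $k=2d^{1-\varepsilon_0}$ queries. Let $\mathsf P$ and $\mathsf P'$ project on the right and left queries made so far. After each right query, $\mathsf P'X(I-\mathsf P)=0$.

Stop at the first right query after which $Q=W\mathsf PW^\top$ has trace at least $qM$, and let $E$ be the event that this happens. If it never does, stop at the end. Each query increases the trace by at most $1$, so $\operatorname{Tr}Q\le2qM$ at the stopping time.

Let $\mathbb P_0$ be the law under which $W$, $X$ and $y\sim\mathcal N(0,I_n)$ are independent. Under $\mathbb P_0$, the final projector of the algorithm is independent of $W$. The map $W\mapsto\|W\mathsf P\|_F$ is $1$-Lipschitz, with mean at most $\sqrt{Mk/d}=o(\sqrt{qM})$. By concentration on the orthogonal group, a deviation $t$ has probability at most $e^{-\Omega(dt^2)}$. So, for an absolute constant $c_0>0$,
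$$\mathbb P_0(E)\le e^{-c_0qN}. \tag{14}$$

We have $\tilde{\mathbb P}(E)=\mathbb E_0[\mathbf 1_E\Lambda]$, where $\Lambda$ is the $\mathbb P_0$-conditional mean of $\prod_\mu\mathsf L(y_\mu|Wx_\mu)$ given $W$ and the stopped transcript. By Gaussian conditioning, the block $(I-\mathsf P')X(I-\mathsf P)$ is fresh. Conditionally, therefore,
$$XW^\top=X\mathsf PW^\top+(I-\mathsf P')G,$$
where $G$ has i.i.d. $\mathcal N(0,I-Q)$ rows.

The log-likelihood is Lipschitz in $XW^\top$ with constant $\lambda_y=d^{Cc}\beta(\|y\|+\sqrt n)$. Restore the independent term $\mathsf P'G$, whose mean Frobenius norm is at most $\sqrt{kM}$. Jensen's inequality gives
$$\Lambda\le e^{\lambda_y\sqrt{kM}}\prod_\mu\mathsf L_Q(y_\mu|W\mathsf Px_\mu).$$
Since $k/d$ is polynomially small,
$$\mathbb E_0\,e^{4\lambda_y\sqrt{kM}}=e^{o(qN)}. \tag{15}$$

### C.4 Controlling Adaptivity

Let $\mathsf P'_s$ be the left projector at the time $\mathbf u_s$ is queried. With independent standard Gaussian vectors $\mathbf g_s\in\mathbb R^n$, set
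$$\Xi_s=(I-\mathsf P_s')X\mathbf u_s+\mathsf P_s'\mathbf g_s.$$
Under $\mathbb P_0$, each $\Xi_s$ is standard Gaussian given the past. After padding, these columns form a standard Gaussian $n\times k$ matrix $\Xi$ independent of $y$.

Let $A$ be the $M\times k$ matrix with columns $W\mathbf u_s$ up to the stopping time, and zero columns afterwards. Then $Q=AA^\top$ and
$$X\mathsf PW^\top=\Xi A^\top+D,\qquad D=\sum_s\mathsf P'_s(X\mathbf u_s-\mathbf g_s)(W\mathbf u_s)^\top,$$
where the sum runs up to the stopping time. With $\Xi^\mu$ the rows of $\Xi$, the definition of $S_Q$ gives
$$\Lambda\le e^{\lambda_y\sqrt{kM}}\;e^{\theta\|D\|_F^2}\prod_\mu S_{AA^\top}(y_\mu,A\Xi^\mu). \tag{16}$$

*The shift $D$.* The vector $\mathsf P_s'X\mathbf u_s$ vanishes unless $\mathbf u_s$ was produced by a left query $\mathbf v$. In that case it equals $\chi_s\mathbf v$, where $\chi_s$ is the norm of the new component of $X^\top\mathbf v$. Under $\mathbb P_0$ and given the past, $\chi_s^2$ is chi-squared with at most $d$ degrees of freedom.

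Let $D'$ be the part of $D$ that involves the $\mathbf g_s$. The left queries are orthonormal, $\|W\mathbf u_s\|\le1$, and $\sum_s\|W\mathbf u_s\|^2\le2qM$. Hence
$$\|D\|_F^2\le8qN+2\sum_s(\chi_s^2-2d)_++2\|D'\|_F^2.$$
Given $W$ and the transcript, $D'$ is centered Gaussian, with covariance at most the identity and of trace at most $kM$. Also $\mathbb E_0[e^{(\chi_s^2-2d)_+/4}\mid\text{past}]\le2$. For $\theta\le1/32$, it follows that
$$\mathbb E_0\,e^{4\theta\|D\|_F^2}\le e^{32\theta qN+CkM}=e^{(32\theta+o(1))qN}. \tag{17}$$

*The matrix $A$.* Cover the set $\{\|A\|_{\rm op}\le1,\ \|A\|_F^2\le2qM\}$ by $d^{CkM}$ cells of Frobenius diameter $d^{-10}$. Within a cell, $A\Xi^\mu$ varies by at most $d^{-10}\|\Xi^\mu\|$, and $(I-AA^\top)^{1/2}$ varies by $O(d^{-4})$ in Frobenius norm. The function $\mathsf L(y|\cdot)$ is $Ce^{2|y|}$-Lipschitz. So Lemma 8 remains valid with a supremum over the cell inside the expectation. Summing over cells and using the independence of the pairs $(y_\mu,\Xi^\mu)$, we get
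$$\mathbb E_0\prod_\mu S_{AA^\top}(y_\mu,A\Xi^\mu)^4\le d^{CkM}e^{Cn\beta^2q^{3/2}}=e^{o(qN)}. \tag{18}$$
The last step uses $d^cq^{1/2}\to0$.

Finally, apply Hölder's inequality to $\mathbf 1_E$ and the three factors in (16). By (14), (15), (17) and (18),
$$\tilde{\mathbb P}(E)\le\exp\Big(\tfrac14\big(-c_0+32\theta+o(1)\big)qN\Big).$$
With $\theta=\min(c_0/64,1/32)$, this is $e^{-\Omega(qN)}$. This proves (12), and with it Theorem 3. ∎
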